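\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\begin{frontmatter}

\title{A deterministic approximation scheme for beta-ensembles and the joint distribution of the eigenvalues of a white singular beta-Wishart matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper shows that, for every fixed rational $\beta>0$, the partition function of a beta-ensemble on $M$ equally spaced points can be approximated in deterministic polynomial time. The weights are arbitrary nonnegative rationals, and each ordered particle may be confined to its own interval. Relative error $\varepsilon$ costs $\exp\{O(\sqrt{\log M\log(M/\varepsilon)})\}$ operations, up to a polynomial in the input length, which grows more slowly than any power of $1/\varepsilon$. The proof rests on a concentration inequality whose constants do not depend on the weights. A fully polynomial scheme follows for continuous ensembles with a Jacobi weight and a Lipschitz potential. It is applied to the joint distribution function of all nonzero eigenvalues of a singular beta-Wishart matrix with identity covariance and, in stated parameter ranges, to a heterogeneous hypergeometric function ${}_2F_1$ and to ${}_0F_1$ of a matrix argument.
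\end{abstract}
\end{frontmatter}

\section{Introduction}

Exact distribution theory for the eigenvalues of random matrices leads to integrals of the form
\begin{align}\label{eq:gas}
\int \prod_{i<j}^n(t_i-t_j)^\beta\prod_{i=1}^n\omega(t_i)\,dt_1\cdots dt_n
\end{align}
over parts of the region $t_1>\cdots>t_n$. For real Wishart matrices, James~\cite{James}, Constantine~\cite{Constantine} and Sugiyama~\cite{Sugiyama} expressed eigenvalue distributions by series of zonal polynomials. Edelman and Koev~\cite{EK} treated general $\beta$ by Jack polynomials. Shimizu and Hashiguchi~\cite{SH} defined heterogeneous hypergeometric functions and used them to obtain the distribution of the largest eigenvalue in the singular case. They found that the series become expensive as the sample size grows, even for identity covariance, and left computation for large samples open.

Several deterministic methods are known. Koev and Edelman~\cite{KE} sum a Jack series up to degree $k$ at a cost of order $\exp\{O(\sqrt k)\}$ per variable, but the required degree grows with the dimensions. The holonomic gradient method of Hashiguchi et al.~\cite{HNTT} uses a system of rank $2^m$ for an $m\times m$ argument. Recursions are available for an extreme eigenvalue under a classical weight; see Forrester and Kumar~\cite{FK}. For $\beta=1,2,4$, the integral (\ref{eq:gas}) over the whole region is a determinant or a Pfaffian~\cite{deBruijn}, as used by Chiani~\cite{Chiani}. The formulas for joint distributions of ordered eigenvalues, however, grow rapidly with the number of eigenvalues involved~\cite{CZ}. For larger even $\beta$ one obtains hyperdeterminants~\cite{LT,Matsumoto}, for which no efficient evaluation is known.

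Randomized algorithms cover two further situations. If $\omega$ is log-concave, the method of Lov\'asz and Vempala~\cite{LV} applies. If $\beta\le2$ and the particles are unconstrained, the discrete form of (\ref{eq:gas}) is covered by Anari et al.~\cite{ALOV}. Both take time polynomial in the reciprocal of the error. To our knowledge, no deterministic polynomial-time scheme has been given for general weights when $\beta\notin\{1,2,4\}$, or for constraints on all $n$ particles even when $\beta=1$.

In this paper, we give such a scheme for every fixed rational $\beta>0$.
In Section~\ref{sec:2}, we consider ensembles on a lattice with arbitrary nonnegative weights and prove a concentration inequality for their counting functions.
In Section~\ref{sec:3}, we prove the main result, Theorem~\ref{th:main}. It approximates the lattice partition function in time polynomial in the size of the lattice and the input, and subpolynomial in $1/\varepsilon$.
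In Section~\ref{sec:4}, we pass to continuous ensembles whose weight is a Jacobi weight times the exponential of a Lipschitz function. There the time is polynomial in $1/\varepsilon$ and in the Lipschitz constant, and no convexity is assumed.
In Section~\ref{sec:5}, we treat the joint distribution of all eigenvalues of a singular beta-Wishart matrix with $\Sigma=I_m$, and two hypergeometric functions whose matrix argument may have $m$ distinct eigenvalues. The largest-eigenvalue distribution for a general $\Sigma$ is not covered, because we do not have a representation (\ref{eq:gas}) of it with $\omega\ge0$.

Several ingredients have earlier sources. Superposition and decimation of spectra go back to Dyson and Gunson and were studied by Forrester and Rains~\cite{FR}. We use the discrete Pr\'ekopa--Leindler inequality of Klartag and Lehec~\cite{KL}. Inequalities of this kind were applied to log-concavity in discrete ensembles by Baslingker and Krishnapur~\cite{BK}, and the passage from them to concentration follows Maurey~\cite{Maurey}. The algorithm combines the multipole expansion of Greengard and Rokhlin~\cite{GR} with Carath\'eodory reduction, as in Litterer and Lyons~\cite{LL}. Its centering is found by changing the weights gradually, in the spirit of Jerrum et al.~\cite{JSV}.

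\section{Counting functions of a lattice beta-ensemble}\label{sec:2}

Throughout the paper $\beta>0$ is a fixed rational number. The letters $C$ and $c_0$ denote positive constants that depend only on $\beta$, and $C$ may change from line to line.

Let $M=2^K$ with $K\ge1$, and let $\Omega=\{0,\dots,M-1\}$. A set $S\subset\{1,\dots,M-1\}$ is identified with its counting function
\[
h_a=|S\cap\{1,\dots,a\}|,\qquad a\in\Omega .
\]
A \emph{lattice ensemble} is given by weights $w_1,\dots,w_{M-1}\ge0$ and integers $0\le p_a\le q_a\le n$ for $a\in\Omega$, with $q_0=0$ and $p_{M-1}=n<M$. We put
\begin{align}\label{eq:F}
F(S)=\Delta(S)^\beta\prod_{i\in S}w_i\prod_{a\in\Omega}\mathbf 1\{p_a\le h_a\le q_a\},\qquad
\Delta(S)=\prod_{i,j\in S,\ i<j}(j-i),\qquad Z=\sum_SF(S).
\end{align}
The $i$th smallest point of $S$ is at most $a$ exactly when $h_a\ge i$. Hence (\ref{eq:F}) allows each ordered point to be confined to any interval. We set $F(h)=0$ if $h\in\mathbb Z^\Omega$ is not a counting function. When $Z>0$, the symbols $\Pr$ and $\E$ refer to the distribution $F/Z$.

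The dyadic intervals are $\Omega$, its two halves, their halves, and so on down to single points. For a function $g$, let $\bar g_I$ be its mean over $I$. If a dyadic interval $I$ has left half $I'$ and right half $I''$, we call
\[
d_I(g)=\bar g_{I'}-\bar g_{I''}
\]
a Haar coefficient of $g$. Sums of Haar coefficients run over dyadic intervals with at least two points.

\begin{lemma}\label{lem:dec}
Let $F(h)F(h')>0$, and put $h^-=\lfloor(h+h')/2\rfloor$ and $h^+=\lceil(h+h')/2\rceil$ coordinatewise. Then
\[
F(h^-)F(h^+)\ge F(h)F(h')\exp\Big\{\frac{\beta}{16}\sum_I\big(|d_I(h-h')|-1\big)_+^2\Big\}.
\]
\end{lemma}

\begin{proof}
The increments $\tau_i$ of $h+h'$ are $0$, $1$ or $2$. Accordingly neither, exactly one, or both of $h^-$ and $h^+$ increase by one at $i$. Thus $h^-$ and $h^+$ are counting functions that together use every site as often as $h$ and $h'$ do. They lie between $h$ and $h'$, so they satisfy the constraints. Only the factors $\Delta$ remain to be compared.

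Let $\psi(0)=0$, $\psi(k)=\log|k|$ for $k\neq0$, and $J(k)=2\psi(k)-\psi(k-1)-\psi(k+1)$. Then
\begin{align}\label{eq:J}
\sum_{k\in\mathbb Z}J(k)=0,\qquad J(k)=-\log(1-k^{-2})\ge k^{-2}\quad(|k|\ge2).
\end{align}
Extend $g=h-h'$ by zero to $\mathbb Z$ and put $\sigma_i=g_i-g_{i-1}$. We have
\[
\log\{\Delta(h)\Delta(h')\}=\frac14\sum_{i,j}(\tau_i\tau_j+\sigma_i\sigma_j)\psi(i-j).
\]
Summation by parts and (\ref{eq:J}) give
\[
\sum_{i,j}\sigma_i\sigma_j\psi(i-j)=\sum_{a,b}J(a-b)g_ag_b=-\sum_{a<b}J(b-a)(g_a-g_b)^2 .
\]
The pair $h^+,h^-$ has the same $\tau$, and its difference is the indicator that $g$ is odd. Therefore
\[
\log\frac{F(h^-)F(h^+)}{F(h)F(h')}=\frac\beta4\sum_{a<b}J(b-a)\big[(g_a-g_b)^2-\mathbf 1\{g_a-g_b\text{ is odd}\}\big]
\ge\frac\beta4\sum_{a<b}\frac{(|g_a-g_b|-1)_+^2}{(b-a)^2}.
\]
Here the terms with $b=a+1$ vanish on both sides, because $|\sigma_i|\le1$. The sets of pairs $I'\times I''$ are disjoint for different $I$. Each has $|I|^2/4$ elements, all with $b-a\le|I|$, and the mean of $g_a-g_b$ over it is $d_I(g)$. Jensen's inequality completes the proof.
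\end{proof}

We use the following inequality of Klartag and Lehec~\cite{KL}; see also Halikias et al.~\cite{HKS}. If $f_1,\dots,f_4:\mathbb Z^d\to[0,\infty)$ satisfy
\[
f_1(x)f_2(y)\le f_3(\lfloor(x+y)/2\rfloor)\,f_4(\lceil(x+y)/2\rceil)
\]
for all $x,y$, then
\begin{align}\label{eq:PL}
\Big(\sum f_1\Big)\Big(\sum f_2\Big)\le\Big(\sum f_3\Big)\Big(\sum f_4\Big).
\end{align}

\begin{theorem}\label{th:conc}
For every lattice ensemble with $Z>0$ and all real numbers $\lambda_I$,
\[
\log\E\exp\Big[\sum_I\lambda_I\{d_I(h)-\E d_I(h)\}\Big]\le\sum_I\Big(|\lambda_I|+\frac4\beta\lambda_I^2\Big).
\]
\end{theorem}

\begin{proof}
Let $X(h)=\sum_I\lambda_Id_I(h)$, and let $\Xi$ be the right side. For all real $\lambda$ and $d$,
\[
\lambda d-\frac\beta{16}(|d|-1)_+^2\le|\lambda|+\frac4\beta\lambda^2 .
\]
By Lemma~\ref{lem:dec}, we may therefore apply (\ref{eq:PL}) to $f_1=Fe^X$, $f_2=Fe^{-X}$, $f_3=e^\Xi F$ and $f_4=F$. This gives $\E e^X\,\E e^{-X}\le e^\Xi$. Finally, $\E e^{-X}\ge e^{-\E X}$.
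\end{proof}

We now describe the configurations that the algorithm will sum. Fix a \emph{center} $h^0\in\{0,\dots,n\}^\Omega$ with $h^0_0=0$. From now on $g=h-h^0$ and $d_I=d_I(g)$. Define integers $e_I$ and $D_I$ by $e_I=D_I=0$ for single points and
\begin{align}\label{eq:eD}
e_I=\Big\lceil|d_I|+\frac{e_{I'}+e_{I''}}4\Big\rceil,\qquad D_I=e_I^2+\max(D_{I'},D_{I''}).
\end{align}
Thus $D_I$ is the largest sum of $e_Q^2$ along a nested chain of dyadic intervals $Q\subset I$. By induction,
\begin{align}\label{eq:e}
0\le e_I-\sum_{Q\subset I}\frac{|Q|^2}{|I|^2}|d_Q|\le2 .
\end{align}
For an integer $T\ge K+10$, we call $h$ \emph{regular} if $h_0=0$ and $D_\Omega\le T$. Since $g_a=\bar g_\Omega+\sum_{I\ni a}\pm d_I/2$ and $g_0=0$, the Cauchy--Schwarz inequality shows that a regular $h$ satisfies
\begin{align}\label{eq:sup}
\max_a|g_a|\le\sqrt{KT}.
\end{align}
We call the center \emph{accurate} if $|h^0_a-\E h_a|\le1$ for all $a$.

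\begin{corollary}\label{cor:reg}
If the center is accurate, then $\Pr(h\text{ is not regular})\le\exp(CK-c_0T)$.
\end{corollary}

\begin{proof}
We have $|\E d_Q|\le2$ for all $Q$. Consider any family of at most $K$ distinct dyadic intervals. Theorem~\ref{th:conc} and $3|\lambda|\le\lambda^2/\beta+9\beta/4$ give
\[
\E\exp\Big(\sum_Q\lambda_Qd_Q\Big)\le\exp\sum_Q\Big(\frac{9\beta}4+\frac5\beta\lambda_Q^2\Big).
\]
Averaging over independent normal variables $\lambda_Q$ with mean zero and variance $\beta/20$, we obtain
\begin{align}\label{eq:sq}
\E\exp\Big(\frac\beta{40}\sum_Qd_Q^2\Big)\le\big(\sqrt2\,e^{9\beta/4}\big)^K .
\end{align}
Fix a chain $I_1\subset\cdots\subset I_K=\Omega$ with $|I_k|=2^k$. For $j\ge0$ and $1\le u\le2^j$, divide each $I_k$ with $k>j$ into $2^j$ equal parts, and let $Y_{j,u}$ be the sum of $d_Q^2$ over the $u$th parts. These parts have different lengths, so (\ref{eq:sq}) applies to $Y_{j,u}$. By (\ref{eq:e}) and the Cauchy--Schwarz inequality,
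\[
\sum_ke_{I_k}^2\le8K+8\sum_{j,u}\frac{4^{-j}}2Y_{j,u}.
\]
The coefficients $4^{-j}/2$ sum to one. Convexity of the exponential gives $\E\exp\{(\beta/320)\sum_ke_{I_k}^2\}\le e^{CK}$. The result follows from Markov's inequality and a union bound over the fewer than $2^K$ chains.
\end{proof}

In particular, the counting function stays within $O(\log M)$ of its mean with high probability, whatever the weights are. Rigidity for regular potentials on the real line is well known~\cite{BEY,BMP}. The algorithm needs the uniformity in the weights.

\section{Deterministic computation of the partition function}\label{sec:3}

Let the weights be rational with total bit length $L$. We first approximate the sum of
\[
F^*(h)=F(h)\,\mathbf 1\{h\text{ is regular}\}
\]
for an arbitrary given center. We say that a quantity is \emph{small} if it is at most $\exp(C\sqrt{KT})$. Any fixed powers of $M$ and $T$ are small.

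The function $\log\Delta$ is a quadratic form in $h$. The coefficient of $h_ah_b$ is $J(b-a)$ for $0<a<b<M-1$, and $h_0$ and $h_{M-1}$ are fixed. Hence, for $h\in\{0,\dots,n\}^\Omega$,
\begin{align}\label{eq:fact}
F(h)=\prod_au_a(h_a)\prod_{a\ge1}v_a(h_{a-1},h_a)\prod_{b\ge a+2}\exp\{\beta J(b-a)g_ag_b\},
\end{align}
where $u_a$ and $v_a$ are explicit nonnegative functions. Their nonzero values have logarithms bounded by a polynomial in $L$ and $M$.

Fix a dyadic interval $I$ with $|I|\ge2$. We write $h=(A,B)$, where $A$ and $B$ are the restrictions to $I$ and $\Omega\setminus I$, and similarly $g=(g_A,g_B)$. Let $F_I(A)$ be the product of the factors in (\ref{eq:fact}) that involve only $A$. Put
\[
\langle f,f'\rangle=\beta\sum_{a\in I}\sum_{b\in\Omega\setminus I}J_0(a-b)f_af'_b,
\]
where $J_0(\pm1)=0$ and $J_0(k)=J(k)$ for $|k|\ge2$. Then $F(A,B)$ equals $F_I(A)\exp\langle g_A,g_B\rangle$ times a factor that depends only on $B$ and the two end values of $A$.

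We call $A$ \emph{viable} if $F_I(A)>0$, $D_I\le T$ and $|g_a|\le\sqrt{KT}$ on $I$. Otherwise $F^*(A,B)=0$ for all $B$. The \emph{label} of $A$ consists of its two end values, $\sum_{a\in I}g_a$, $e_I$ and $D_I$. Viable vectors have a small number of labels. By (\ref{eq:eD}), the regularity of $(A,B)$ depends on $A$ only through its label.

We partition $I$ into \emph{blocks}. These are the two end points of $I$ and the dyadic subintervals that contain no end point of $I$ but whose parent does. There are at most $2K$ blocks, and at most four of each length. A block $Q$ is at distance at least $|Q|$ from $\mathbb Z\setminus I$, and at least $|Q|+1$ if $|Q|\ge2$. The parents of the blocks lie on two chains, and $e_Q$ is at most four times the value at the parent. Thus $D_I\le T$ implies
\begin{align}\label{eq:blocks}
\sum_{Q\text{ block of }I}(1+e_Q)^2\le CT .
\end{align}
The \emph{outer blocks} of $I$ are the blocks of the two translates $I\pm|I|$, together with the translates $I\pm j|I|$ for $2\le j\le\lceil\sqrt K\rceil$. Those outside $\Omega$ are omitted.

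The \emph{profile} $\mu_A$ is the function on $I$ equal to $\lfloor\bar g_Q\rfloor$ on each block $Q$. The profile $\mu_B$ is the function on $\Omega\setminus I$ equal to $\lfloor\bar g_Q\rfloor$ on each outer block $Q$ and to zero elsewhere.

\begin{lemma}\label{lem:prof}
Viable vectors $A$ have a small number of profiles. Moreover, one can list in small time a set $\mathcal M$ that contains $\mu_B$ for every regular $(A,B)$.
\end{lemma}

\begin{proof}
The means over two consecutive blocks differ by at most the sum of three numbers $|d_Q|$, with $Q$ on the two chains, and each $Q$ is used a bounded number of times. Along a chain, $\sum|d_Q|\le\sqrt{KT}$. Hence the values $z_1,\dots,z_k$ of $\mu_A$, where $k\le2K$, are integers with
\[
|z_1|+\sum_i|z_{i+1}-z_i|\le U,\qquad U=\lceil C\sqrt{KT}\rceil.
\]
There are at most $2^k\binom{U+k}k\le2^{2k+U}$ such sequences. The same bound holds on $I\pm|I|$. At most $2\sqrt K$ outer blocks remain. By (\ref{eq:sup}), their values can be chosen in at most $(2T+3)^{2\sqrt K}$ ways, which is small.
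\end{proof}

\begin{lemma}\label{lem:avg}
Let $Q$ be dyadic. If $|f_a|\le\lambda$ and $|f_{a+1}-f_a|\le\lambda/|Q|$ within $Q$, then
\[
\Big|\frac1{|Q|}\sum_{a\in Q}f_a\big(g_a-\lfloor\bar g_Q\rfloor\big)\Big|\le\lambda(1+e_Q).
\]
\end{lemma}

\begin{proof}
By orthogonality of the Haar functions, the mean on the left equals
\[
\bar f_Q\big(\bar g_Q-\lfloor\bar g_Q\rfloor\big)+\sum_{R\subset Q}\frac{|R|}{4|Q|}d_R(f)d_R(g).
\]
Now use $|d_R(f)|\le\lambda|R|/(2|Q|)$ and (\ref{eq:e}).
\end{proof}

For a block $Q$ of $I$ with midpoint $a_Q$, we define the rational numbers
\[
x_{Q,r}(A)=\frac1{|Q|}\sum_{a\in Q}\Big(\frac{a-a_Q}{|Q|}\Big)^r\big(g_a-\lfloor\bar g_Q\rfloor\big),\qquad r\ge0,
\]
with the convention $0^0=1$.

\begin{lemma}\label{lem:sep}
There are functions $y_{Q,r}(B)$ such that, whenever $(A,B)$ is regular,
\[
\langle g_A-\mu_A,g_B-\mu_B\rangle=\sum_{Q,r}x_{Q,r}(A)y_{Q,r}(B),\qquad
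\sum_{Q,r}\Big(\frac32\Big)^{r+1}|x_{Q,r}(A)y_{Q,r}(B)|\le CT .
\]
\end{lemma}

\begin{proof}
Fix a block $Q$, and for $b\notin I$ let $\delta_b=|b-a_Q|$. Suppose first that $|Q|\ge2$. Then $\delta_b\ge(3|Q|+1)/2$. For complex $|t|\le1$, the number $z=a_Q-b+|Q|t$ therefore satisfies $|z|\ge\max(3/2,\delta_b/3)$. On $|z|\ge3/2$, the function $J(z)=\sum_{k\ge1}z^{-2k}/k$ is analytic, with $|J(z)|\le C|z|^{-2}$ and $|J'(z)|\le C|z|^{-3}$. Cauchy's estimates in $t$ give, for $a\in Q$,
\begin{align}\label{eq:taylor}
J_0(a-b)=\sum_{r\ge0}j_{Q,r}(b)\Big(\frac{a-a_Q}{|Q|}\Big)^r,\qquad
|j_{Q,r}(b)|\le\frac C{\delta_b^2},\qquad|j_{Q,r}(b+1)-j_{Q,r}(b)|\le\frac C{\delta_b^3},
\end{align}
where the last bound is for $b,b+1\notin I$. If $|Q|=1$, then (\ref{eq:taylor}) holds with $j_{Q,0}(b)=J_0(a_Q-b)$ and the other coefficients zero. The first assertion follows with
\[
y_{Q,r}(B)=\beta|Q|\sum_{b\in\Omega\setminus I}j_{Q,r}(b)(g_B-\mu_B)_b .
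\]

We bound this sum in three parts.
\begin{itemize}
\item On a block $R$ of $I\pm|I|$, we have $\delta_b\ge\max(|Q|,|R|)$. By Lemma~\ref{lem:avg}, the contribution is at most $C\rho(Q,R)(1+e_R)$, where $\rho(Q,R)=\min(|Q|/|R|,|R|/|Q|)$.
\item On an outer block $R=I\pm j|I|$ with $j\ge2$, we have $\delta_b\ge(j-1)|I|$ and $e_R\le\sqrt T$. By Lemma~\ref{lem:avg}, the contribution is at most $C(j-1)^{-2}\sqrt T\,|Q|/|I|$.
\item At the remaining points $\delta_b\ge\sqrt K|I|$, so that $\sum_b\delta_b^{-2}\le C/(\sqrt K|I|)$. By (\ref{eq:sup}), they contribute at most $C\sqrt T\,|Q|/|I|$.
\end{itemize}
Thus, for all $r$,
\[
|y_{Q,r}|\le Y_Q=C\sum_R\rho(Q,R)(1+e_R)+C\sqrt T\,\frac{|Q|}{|I|},
\]
where $R$ runs over the blocks of $I\pm|I|$. The matrix $\rho$ has bounded row and column sums, and hence bounded operator norm. Applying (\ref{eq:blocks}) to $I\pm|I|$ gives $\sum_QY_Q^2\le CT$.

Lemma~\ref{lem:avg} also gives $|x_{Q,r}|\le(2r+1)2^{-r}(1+e_Q)$. The series $\sum_r(2r+1)(3/4)^r$ converges, so the second assertion follows from (\ref{eq:blocks}) and the Cauchy--Schwarz inequality.
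\end{proof}

A \emph{list} on $I$ is a finite set of vectors $A\in\{0,\dots,n\}^I$ with nonnegative rational coefficients $\pi(A)$. The next lemma shortens a list without knowledge of $B$.

\begin{lemma}\label{lem:red}
From a list $\pi$ of viable vectors on $I$, one can compute a list $\pi'$ of small length such that, for every $B$,
\[
e^{-C2^{-T}}\sum_A\pi(A)F^*(A,B)\le\sum_A\pi'(A)F^*(A,B)\le e^{C2^{-T}}\sum_A\pi(A)F^*(A,B).
\]
The time is polynomial in $L$, the bit length of $\pi$ and $\exp(\sqrt{KT})$.
\end{lemma}

\begin{proof}
Divide the list into classes with equal label and equal profile. There is a small number of classes, and we treat each separately.

Fix a class and a vector $B$. If $(A,B)$ is irregular for one member, then it is irregular for all members and the class contributes nothing. Otherwise, throughout the class,
\begin{align}\label{eq:class}
F^*(A,B)=G(B)\,\Phi_{\mu_B}(A)\exp\Big\{\sum_{Q,r}x_{Q,r}(A)y_{Q,r}(B)\Big\},\qquad
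\Phi_\mu(A)=F_I(A)\exp\langle g_A-\mu_A,\mu\rangle .
\end{align}
The factor $G(B)\ge0$ includes $\exp\langle\mu_A,g_B\rangle$ and is the same for all members.

Give the variable $x_{Q,r}$ degree $r+1$, and truncate the power series of the exponential in (\ref{eq:class}) at degree $N$. By Lemma~\ref{lem:sep}, the omitted terms have absolute sum at most $(2/3)^Ne^{CT}$, while the exponential is at least $e^{-CT}$. A suitable $N=O(T)$ makes the relative error at most $2^{-T}$. For every $s>0$, the number of monomials $x^\nu$ of degree at most $N$ is bounded by
\[
e^{sN}\prod_{r\ge1}(1-e^{-sr})^{-2K}\le\exp(sN+4K/s).
\]
The choice $s=\sqrt{K/N}$ shows that this number is small.

Compute dyadic rationals $\widetilde\Phi_\mu(A)$ that approximate $\Phi_\mu(A)$ with relative error $2^{-T}$. We have shown that, for every $B$, the function $F^*(\cdot,B)$ agrees on the class, up to relative error $3\cdot2^{-T}$ at each member, with a linear combination of the functions
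\begin{align}\label{eq:feat}
A\mapsto\widetilde\Phi_\mu(A)\,x(A)^\nu,\qquad\mu\in\mathcal M,\quad\deg x^\nu\le N .
\end{align}
These functions do not depend on $B$, and their number is small.

Consider the equations $\sum_A\pi'(A)f(A)=\sum_A\pi(A)f(A)$ for all $f$ in (\ref{eq:feat}), with unknowns $\pi'(A)\ge0$. They have the solution $\pi$. Linear programming finds a basic feasible solution in polynomial time~\cite{Schrijver}, and it has no more nonzero entries than there are equations. The linear combinations above have equal sums under $\pi$ and $\pi'$. Since both lists are nonnegative, the pointwise relative errors give the asserted bounds.
\end{proof}

\begin{lemma}\label{lem:sum}
For any center, $\sum_hF^*(h)$ can be computed within a factor $\exp(\pm CM2^{-T})$ in time $L^C\exp(C\sqrt{KT})$.
\end{lemma}

\begin{proof}
We maintain a partition of $\Omega$ into dyadic intervals with a list $\pi_I$ on each, and follow the quantity
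\begin{align}\label{eq:inv}
\sum_hF^*(h)\prod_I\pi_I(h|_I).
\end{align}
Initially the intervals are single points, and each list consists of $0,\dots,n$ with coefficients one. Then (\ref{eq:inv}) is the required sum.

To merge two halves $I'$ and $I''$, form all concatenations and multiply their coefficients. Delete the vectors that are not viable. Neither operation changes (\ref{eq:inv}). Next apply Lemma~\ref{lem:red} and round the coefficients to $T+1$ significant binary digits. The other lists are nonnegative, so (\ref{eq:inv}) changes by a factor $\exp(\pm C2^{-T})$. After $M-1$ merges, one list of small length remains, and we evaluate (\ref{eq:inv}) directly.

Every list has small length, also just after concatenation. By Cramer's rule, one reduction enlarges the range of the binary exponents of the nonzero coefficients by at most $L^C\exp(C\sqrt{KT})$. A merge adds the ranges of two lists. Hence all bit lengths are at most $ML^C\exp(C\sqrt{KT})$.
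\end{proof}

\begin{theorem}\label{th:main}
Fix a rational $\beta>0$. There is a deterministic algorithm that takes a lattice ensemble with nonnegative rational weights of total bit length $L$, and a number $0<\varepsilon<1/2$, and returns $\widehat Z$ with $|\widehat Z-Z|\le\varepsilon Z$. It uses at most
\[
L^C\exp\Big\{C\sqrt{\log M\,\log(M/\varepsilon)}\Big\}
\]
bit operations. In particular, for every $\eta>0$ the time is at most $L^CM^{C'}\varepsilon^{-\eta}$, where $C'$ depends only on $\beta$ and $\eta$.
\end{theorem}

\begin{proof}
Dynamic programming over the pairs $(a,h_a)$ either shows that $Z=0$ or finds a set $S_0$ with $F(S_0)>0$. Assume the latter. If an accurate center is known, take $T=\lceil C\{K+\log(1/\varepsilon)\}\rceil$ with $C$ large. Corollary~\ref{cor:reg} and Lemma~\ref{lem:sum} then give the result. It remains to find an accurate center.

Suppose that we have one for weights $w$, and that $w'$ is obtained by multiplying one weight by a factor in $[1/2,2]$. Let $w'^{(i)}$ be $w'$ with its $i$th weight doubled. Under $w'$ or $w'^{(i)}$, any event has at most $16$ times its probability under $w$. Hence Corollary~\ref{cor:reg}, with an extra factor $16$, holds for these ensembles with the old center. We can therefore compute $Z(w')$ and all $Z(w'^{(i)})$ with relative error $1/(20M)$ in polynomial time. Under $w'$,
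\[
\E h_a=\sum_{i=1}^a\Big\{\frac{Z(w'^{(i)})}{Z(w')}-1\Big\},
\]
so we obtain each mean with error at most $1/4$. Rounding gives an accurate center for $w'$.

To start, keep the zero weights, give the sites of $S_0$ weight $2^R$ with $R=\lceil\beta KM^2\rceil+M+K$, and give the other sites weight one. Then
\[
\Pr(S\ne S_0)\le2^MM^{\beta M^2}2^{-R}\le1/M,
\]
so the counting function of $S_0$ is accurate. The prescribed weights are reached in $O(MR+L)$ steps of the above kind.

The last assertion follows from $C\sqrt{xy}\le\eta y+C^2x/(4\eta)$.
\end{proof}

\section{Beta-ensembles on an interval}\label{sec:4}

We now consider (\ref{eq:gas}). Fix $0<\gamma\le1$. For a positive integer $\Lambda$, let
\[
\omega(t)=t^{\alpha_0-1}(1-t)^{\alpha_1-1}e^{V(t)},\qquad0<t<1,
\]
where $\alpha_0,\alpha_1\in[\gamma,\Lambda]$ are rational, $|V|\le\Lambda$, and $V$ has Lipschitz constant at most $\Lambda$. We assume that $V$ can be evaluated at rational points in time polynomial in $\Lambda$, the length of the point and the number of digits requested. Below, all running times are also polynomial in the bit length of the rational data, and their degrees depend on $\beta$ and $\gamma$.

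\begin{theorem}\label{th:cont}
Let $s_i,s_i'\in\{0,1/\Lambda,\dots,1\}$ for $i=1,\dots,n$. The integral (\ref{eq:gas}) over the region
\[
t_1>\cdots>t_n,\qquad s_i<t_i<s_i'\quad(i=1,\dots,n),
\]
can be computed with relative error $\varepsilon$ in deterministic time polynomial in $n$, $\Lambda$ and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Let $\Pi$ denote a polynomial in $n$ and $\Lambda$ that may change from line to line. Divide $[0,1]$ into $N$ equal cells, where $N\ge n\Lambda$ is a multiple of $\Lambda$. The constraints only restrict the numbers of particles in the intervals $[0,j/\Lambda]$. The midpoint Riemann sum is therefore $N^{-n-\beta n(n-1)/2}Z$ for a lattice ensemble with $w_i=\omega\{(i-1/2)/N\}$, padded with zero weights. The integral and the sum vanish together, so assume that both are positive.

Call a configuration separated if the cell indices of its particles differ by at least $\sqrt N$ from each other, from $0$ and from $N+1$. On a separated product of cells, the logarithm of the integrand varies by at most $\Pi/\sqrt N$. It remains to show that the other configurations have small probability, both in the continuous ensemble and in the discrete one.

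Number the particles in random order. Condition on all but one of them, and on the interval $H=[(j-1)/\Lambda,j/\Lambda]$ that contains the remaining one. The constraints do not restrict its position within $H$. Its density, or its probability at the midpoints, is proportional to $\rho(t)e^{V(t)}P(t)$, where
\[
\rho(t)=t^{\min(\alpha_0,1)-1}(1-t)^{\min(\alpha_1,1)-1}\ge1 .
\]
Here $P$ is a product of at most $n+1$ factors $|t-z|^\alpha$ with real $z$ and positive rational exponents, whose sum is at most $\Theta=\beta n+2\Lambda$. The factor $e^V$ varies on $H$ by at most a factor $e$.

The Remez inequality~\cite{BE} implies that a polynomial of degree $d$ that is bounded by one on a subset of $[-1,1]$ of length $2-s$, with $0<s\le1$, is bounded by $\exp(5d\sqrt s)$ on $[-1,1]$. An integer power of $P$ is the absolute value of a polynomial. Taking $s=\Theta^{-2}$, we find that
\[
\{t\in H:P(t)\ge e^{-6}\max\nolimits_HP\}
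\]
has length at least $1/(2\Lambda\Theta^2)$. This set is a union of at most $n+2$ intervals, because $\log P$ is concave between its singularities. For $N\ge\Pi$, it therefore contains at least $N/(4\Lambda\Theta^2)$ midpoints.

It follows that a union $U$ of cells has conditional probability at most $\Pi$ times the integral, or the midpoint sum, of $\rho$ over $U$. Since $\rho(t)\le2\{t^{\gamma-1}+(1-t)^{\gamma-1}\}$, this is at most $\Pi|U|^\gamma$ in both cases, where $|U|$ is the total length. The cells that are too close to another particle or to an end point have total length $O(n/\sqrt N)$. A union bound shows that separation fails with probability at most $\Pi N^{-\gamma/2}$.

Thus some $N$ polynomial in $n$, $\Lambda$ and $1/\varepsilon$ makes the relative error of the Riemann sum at most $\varepsilon/3$. Replace the weights by rationals with relative error $\varepsilon/(10n)$, and apply Theorem~\ref{th:main} with error $\varepsilon/10$.
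\end{proof}

\section{Singular beta-Wishart matrix and hypergeometric functions}\label{sec:5}

Put $\theta=\beta/2$. Let $W\sim\mathcal W_m^\beta(n,I_m)$ with $m>n$. The nonzero eigenvalues $\ell_1>\cdots>\ell_n$ of $W$ have density proportional to
\begin{align}\label{eq:wish}
\prod_{i=1}^n\ell_i^{\theta(m-n+1)-1}e^{-\theta\ell_i}\prod_{i<j}^n(\ell_i-\ell_j)^\beta .
\end{align}
For $\beta=1,2,4$ this is the case $\Sigma=I_m$ of Theorem~6 in \cite{SH}. For other $\beta$ we take it as the definition.

\begin{corollary}\label{cor:wish}
Let $x_i,x_i'\in\{0,1/\Lambda,2/\Lambda,\dots,\Lambda\}\cup\{\infty\}$. Then
\[
\Pr(x_i<\ell_i<x_i'\text{ for }i=1,\dots,n)
\]
can be computed with relative error $\varepsilon$ in deterministic time polynomial in $m$, $\Lambda$ and $1/\varepsilon$.
\end{corollary}

\begin{proof}
The probability is a ratio of two integrals of (\ref{eq:wish}). Let $\Pi$ denote a polynomial in $m$ and $\Lambda$. If a region of integration is not empty, it contains a cube in $(0,\Lambda+1)^n$ of side $1/(3n\Lambda)$ on which the coordinates are at least that far from each other and from zero. The integral is then at least $2^{-\Pi}$.

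On the part where $\ell_1>R$, we have $e^{-\theta\sum\ell_i}\le e^{-\theta R/2}e^{-\theta\sum\ell_i/2}$, so this part contributes at most $2^\Pi e^{-\theta R/2}$. It may be omitted for an integer $R$ polynomial in $m$, $\Lambda$ and $\log(1/\varepsilon)$. Substitute $\ell_i=Rt_i$ and apply Theorem~\ref{th:cont} with $V(t)=-\theta Rt$, $\gamma=\min(\beta,1)$ and a suitable multiple of $R\Lambda$ in place of $\Lambda$.
\end{proof}

The error is relative, so Corollary~\ref{cor:wish} also applies to exponentially small tail probabilities. The choice $V=0$ in Theorem~\ref{th:cont} gives the corresponding result for the null distribution of all roots in MANOVA.

Next, let $C_\kappa$ be the Jack polynomial of parameter $2/\beta$, normalized by $\sum_{|\kappa|=k}C_\kappa(A)=(\mathrm{tr}A)^k$, and let $(b)_\kappa=\prod_{(i,j)\in\kappa}\{b-(i-1)\theta+j-1\}$. The heterogeneous function of \cite{SH} is
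\[
{}_2F_1^{(\beta;m,n)}(a,b;c;A,B)=\sum_\kappa\frac{(a)_\kappa(b)_\kappa}{(c)_\kappa}\frac{C_\kappa(A)C_\kappa(B)}{|\kappa|!\,C_\kappa(I_m)},
\]
where $A$ is $m\times m$, $B$ is $n\times n$, $m\ge n$, and $\kappa$ has at most $n$ parts. We write ${}_pF_q^{(\beta;m)}$ for the usual functions of one $m\times m$ argument.

\begin{corollary}\label{cor:hyp}
Let $A=\mathrm{diag}(a_1,\dots,a_m)$, and let $a_i$, $b$ and $c$ be rational. Each of the following can be computed with relative error $\varepsilon$ in deterministic time polynomial in $m$, $\Lambda$ and $1/\varepsilon$.
\begin{itemize}
\item[(i)] ${}_2F_1^{(\beta;m,n)}(m\theta,b;c;A,I_n)$, if $|a_i|\le1-1/\Lambda$, $\min(b,c-b)\ge(n-1)\theta+\gamma$ and $c\le\Lambda$.
\item[(ii)] ${}_0F_1^{(\beta;m)}(c;A)$, if $1/\Lambda\le a_i\le\Lambda$ and $(m-1+\gamma)\theta\le c\le\Lambda$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Since $C_\kappa(I_n)/C_\kappa(I_m)=(n\theta)_\kappa/(m\theta)_\kappa$, the function equals ${}_2F_1^{(\beta;m)}(n\theta,b;c;A)$. By Kaneko~\cite{Kaneko}, this is $\mathcal I(A)/\mathcal I(O)$, where
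\[
\mathcal I(A)=\int_{(0,1)^n}\prod_{i<j}|t_i-t_j|^\beta\prod_{j=1}^n\Big\{t_j^{b-(n-1)\theta-1}(1-t_j)^{c-b-(n-1)\theta-1}\prod_{i=1}^m(1-a_it_j)^{-\theta}\Big\}dt .
\]
Theorem~\ref{th:cont} applies with $V(t)=-\theta\sum_i\log(1-a_it)$, whose Lipschitz constant is at most $\theta m\Lambda$.

(ii) Let $r\ge m\theta$ be an integer. The $\kappa$ term of ${}_1F_1^{(\beta;m)}(-r;c;-A/r)$ is the $\kappa$ term of ${}_0F_1^{(\beta;m)}(c;A)$ multiplied by
\[
\prod_{(i,j)\in\kappa}\Big\{1+\frac{(i-1)\theta-j+1}r\Big\}.
\]
For $|\kappa|=k$, this factor lies in $[0,2^k]$, and it equals $1+O\{k(k+m)/r\}$ when $k(k+m)\le r$. The terms of ${}_0F_1$ are nonnegative, the first is one, and those of degree $k$ have sum at most $\{m\Lambda/(\theta\gamma)\}^k/k!$. Both series may therefore be truncated at a polynomial degree, and for a polynomially large $r$ they agree up to relative error $\varepsilon/3$.

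Put $\alpha=c/\theta-m+1\ge\gamma$. The Laguerre form of Kaneko's integral~\cite{Kaneko} states that this ${}_1F_1$ equals $\mathcal J(A)/\mathcal J(O)$, where
\[
\mathcal J(A)=\int_{(0,\infty)^r}\prod_{i<j}|t_i-t_j|^{4/\beta}\prod_{j=1}^r\Big\{t_j^{\alpha-1}e^{-t_j}\prod_{i=1}^m\Big(t_j+\frac{a_i}{\theta r}\Big)\Big\}dt .
\]
Truncate and rescale as in Corollary~\ref{cor:wish}, and apply Theorem~\ref{th:cont} with parameter $4/\beta$. For $\mathcal J(A)$, the bound $a_i\ge1/\Lambda$ gives a polynomial Lipschitz constant. For $\mathcal J(O)$, take $\alpha_0=\alpha+m$.
\end{proof}

\section{Conclusion}

We proved that lattice beta-ensembles with arbitrary nonnegative weights and interval constraints admit a deterministic fully polynomial approximation scheme for every fixed rational $\beta>0$, with subpolynomial dependence on the accuracy. No determinantal or Pfaffian structure is used. The scheme extends to continuous ensembles with Lipschitz potentials, and it gives the joint distribution function of all eigenvalues of a white singular beta-Wishart matrix.

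The exponents in our bounds are large, and the algorithm has not been implemented. For continuous ensembles, the midpoint rule loses the subpolynomial dependence on $1/\varepsilon$. The extension to the function ${}_1F_1^{(\beta;m,n)}$ that gives the largest-eigenvalue distribution for a general covariance matrix is left open.

\end{document}
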